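\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{asm}[thm]{Assumption}
\newtheorem{exm}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\def\D{\mathbb{D}}
\def\E{\mathbb{E}}
\def\M{\mathbb{M}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\Sb{\mathbb{S}}
\def\one{\mathbf{1}}
\def\sz{\mathsf{d}}
\def\cE{\mathcal{E}}
\def\cG{\mathcal{G}}
\def\cL{\mathcal{L}}
\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\newcommand{\var}[2]{|#1|_{#2\text{-}\mathrm{var}}}

\begin{document}

\title[Martingale Optimal Transport and Rough Paths]
{Martingale Optimal Transport\\ in the Space of C\`adl\`ag Rough Paths}
\author{Claude}
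\date{Autonomous unpublished manuscript}

\begin{abstract}
A Kantorovich duality is proved for martingale optimal transport on a space of
c\`adl\`ag rough paths over the positive orthant, with finitely many integrable
marginals. The hedge is a single strategy, its gain is a rough integral, and it
dominates the claim on every path of a closed prediction set. The claim is
bounded and upper semicontinuous, and may depend on realised variance and
L\'evy area. In addition, either the problem is stable under small changes of
time, or the quadratic variations are locally equicontinuous. The main tool is
a pathwise form of L\'epingle's inequality for rough paths. The additional
condition cannot be dropped: duality fails for a bounded claim that is
continuous in the Skorokhod topology.
\end{abstract}

\maketitle

\section{Introduction}

A model independent hedge is an inequality that holds path by path. Following
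Hobson \cite{H}, one buys options with known prices, trades the underlying
assets, and asks that the outcome dominate an exotic claim whatever the prices
do. Dolinsky and Soner \cite{DS0,DS} showed that the least cost of such a hedge
is the value of a martingale optimal transport problem. Their strategies have
finite variation, so the gain is an ordinary integral on every c\`adl\`ag path.
Their claims are uniformly continuous functions of the price path. This leaves
out options on realised variance, and also beliefs such as bounds on the
volatility.

Later dualities reach these problems by changing the meaning of a hedge
\cite{BCHPP,BKPT,BKN,CKPS}. The gain is replaced by the lower limit of the
gains of a sequence of strategies, or by an iterated lower limit. No single
trading rule need produce this quantity. In this paper we keep the original
meaning, one strategy and one integral, and prove duality for claims and
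beliefs that involve volatility.

A scenario is a c\`adl\`ag rough path $X=(S,I)$. Here $S$ is the price of $d$
nonnegative assets and $I$ stands for $\int S_-\otimes dS$, so that $X$ records
realised covariance and L\'evy area. Given a set of scenarios $\Xi$ and a claim
$G$, we look for options $g_i$ and an adapted strategy $\gamma$ with
\begin{equation}\label{e.super}
\sum_{i=1}^N g_i(S_{T_i})+\int_0^T\gamma\,dX\ \ge\ G(X),
\qquad\forall\ X\in\Xi .
\end{equation}
The integral is the rough integral. Let $V(G)$ be the least cost
$\sum_i\int g_i\,d\mu_i$ of such a portfolio, where $\mu_i$ is the given law of
$S_{T_i}$. The main result, Theorem \ref{t.main}, is
\begin{equation}\label{e.dual}
V(G)=\sup_{\Q\in\M_\mu(\Xi)}\E_\Q[G].
\end{equation}
The supremum is over the martingale measures with these marginals whose It\^o
lift lies in $\Xi$. We assume that $\Xi$ is closed and that $G$ is bounded and
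upper semicontinuous, both along sequences of bounded $p$-variation. We also
assume one of two conditions in time. Either $\Xi$ is stable under changes of
time and small changes cost little in $G$, or the quadratic variations are
equicontinuous on bounded parts of $\Xi$. The first case covers options on
variance in markets with arbitrary jumps. The second covers uncertain
volatility. The marginals need only have first moments.

Some condition in time is unavoidable. Theorem \ref{t.gap} gives a claim with
values in $[0,1]$ that is continuous in the Skorokhod topology, has expectation
at most $\eps$ under every calibrated martingale measure, and costs $1$ to
super-replicate. The example applies equally to the strategies of \cite{DS}.
So the uniform continuity assumed there cannot be weakened to continuity, in
contrast with classical optimal transport.

The main difficulty is that the claim is regular only on sets of bounded
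$p$-variation, and $p$-variation depends on all scales of the path. The hedger
must therefore be insured against rough scenarios. Theorem \ref{t.lep} provides
this insurance. It is a pathwise form of L\'epingle's inequality, for the path
and its area together. At each scale an explicit strategy earns a fixed amount
from every oscillation, up to an error that is paid for by the next scale. The
sum over all scales converges to a controlled path.

The rest of the proof follows the plan of \cite{DS}. We discretize with bounded
positions, apply a min-max theorem, and pass to the limit in the resulting
approximate martingales. Their laws become tight after a small adapted change
of clock. The insurance bounds the $p$-variation in the limit, and this forces
the second component to be the It\^o integral of the first.

The closest earlier duality is that of Bartl, Kupper and Neufeld \cite{BKN}.
They treat one continuous asset, with prediction sets that involve the
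quadratic variation, and they trade in both $S$ and $\int S\,dS$. Our
elementary strategies are theirs. Their gains are lower limits, and they show
that this cannot be avoided in the generality of their theorem. The theorems of
\cite{BKN,CKPS} reach all bounded Borel claims, which Theorem \ref{t.gap} rules
out for our hedges. Without lower limits, duality was obtained in \cite{GTT}
under local uniform continuity, and in \cite{HO} in an asymptotic form for
prediction sets. A duality gap for an unbounded discontinuous claim is given in
\cite{BKPT}. Pathwise hedges of particular claims, many of them based on
F\"ollmer's calculus \cite{Fo}, appear in \cite{Ly,DOR,HK,ABBC}. The use of
rough integrals as gains is developed in \cite{PP,ALP}.

Several ideas in the proof come from earlier work. Pathwise Doob and
Burkholder--Davis--Gundy inequalities are due to \cite{ABPST,BS}. Their use as
a penalty, together with a small shift of time, is in \cite[Section 5]{DS}.
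Tightness through a change of time goes back to Kurtz \cite{Ku}. Vovk \cite{V}
bounded the variation of typical c\`adl\`ag price paths by trading at all
scales, and the area of typical paths is treated in \cite{PP,LP}. The
probabilistic counterparts of Theorem \ref{t.lep} are in \cite{Le,CF,KZ}, and
we count oscillations by stopping times as in \cite{KZ}.

Section \ref{s.main} contains the setting and the main results. The pathwise
inequality is proved in Section \ref{s.lep}, the duality in Section
\ref{s.proof}, and the counterexample in Section \ref{s.gap}. Section
\ref{s.ext} treats unbounded claims, markets without options, claims on the
price alone, and the convergence of discretely rebalanced gains.
\vspace{8pt}

\noindent{\bf Notation.} The following conventions are used throughout.
\begin{itemize}
\item $\R_+=[0,\infty)$, $\one=(1,\ldots,1)$, $\inf\emptyset=\infty$ and
$\sup\emptyset=-\infty$.
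\item $|\cdot|$ is the Euclidean norm of a vector or a matrix, and $\|\cdot\|$
is the supremum norm.
\item $\D$ is the set of c\`adl\`ag paths $S:[0,T]\to\R_+^d$ with $S_0=\one$.
The Skorokhod topology is denoted by $J_1$.
\item For a path $f$ we write $f_{s,t}=f_t-f_s$ and $\Delta f_t=f_t-f_{t-}$.
\item For a path or a function of two times,
$\var{f}{q}^q=\sup\sum_{[s,t]}|f_{s,t}|^q$, where the supremum is over the
partitions of $[0,T]$.
\end{itemize}

\section{Preliminaries and main results}\label{s.main}

The market has a savings account with zero interest and $d$ risky assets. We
fix maturities $0<T_1<\ldots<T_N=T$ and an exponent $p\in(2,3)$.

\subsection{Price paths}

An \emph{enhanced path} is a pair $X=(S,I)$, where $S\in\D$ and
$I:[0,T]\to\R^{d\times d}$ is c\`adl\`ag with
\begin{equation}\label{e.jump}
I_0=0,\qquad \Delta I_t=S_{t-}\otimes\Delta S_t .
\end{equation}
Its second level and its bracket are
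$$
\Sb_{s,t}:=I_{s,t}-S_s\otimes S_{s,t},\qquad
[X]_t:=S_t\otimes S_t-S_0\otimes S_0-I_t-I_t^\top .
$$
Chen's relation holds by definition:
\begin{equation}\label{e.chen}
\Sb_{s,t}=\Sb_{s,u}+\Sb_{u,t}+S_{s,u}\otimes S_{u,t},\qquad s\le u\le t .
\end{equation}
Set $\sz(s,t):=|S_{s,t}|\vee|\Sb_{s,t}|^{1/2}$ and $\|X\|_r:=\var{\sz}{r}$.

\begin{dfn}
$\Omega$ is the set of all enhanced paths with $\|X\|_r<\infty$ for some
$r\in(2,p)$. It carries the $J_1$ topology of the pair $(S,I)$ and the right
continuous version of the canonical filtration.
\end{dfn}

Nothing else ties $I$ to $S$. In particular, the bracket is not assumed to be
increasing.

\subsection{Tradable options and martingale measures}

Let $\mu_1,\ldots,\mu_N$ be probability measures on $\R_+^d$ with mean $\one$.
Every $\mu_i$-integrable function $g_i:\R_+^d\to\R$ is traded at time zero, as
an option with maturity $T_i$ and price $\int g_i\,d\mu_i$. Let $\M_\mu$ be the
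set of laws on $\D$ under which $S$ is a martingale and $S_{T_i}$ has law
$\mu_i$ for all $i$.

The \emph{It\^o lift} of a semimartingale $S$ is $X=(S,\int S_-\otimes dS)$.
Its bracket is the quadratic variation of $S$. By \cite{CF,LP},
\begin{equation}\label{e.ito}
\|X\|_r<\infty\quad\text{almost surely, for every }r>2 .
\end{equation}
Under a law on $\D$, the letter $X$ always denotes the It\^o lift. For a Borel
set $\Xi\subset\Omega$, let $\M_\mu(\Xi)$ consist of those $\Q\in\M_\mu$ with
$\Q(X\in\Xi)=1$.

\subsection{Admissible portfolios}

Fix $X\in\Omega$. Let $\gamma$ and $\gamma'$ be c\`adl\`ag functions with values
in $\R^d$ and $\R^{d\times d}$, and put
$\gamma^\sharp_{s,t}:=\gamma_{s,t}-\gamma'_sS_{s,t}$. The pair, which we denote
simply by $\gamma$, is \emph{controlled by $X$} if
$$
\|\gamma\|_X:=|\gamma_0|+|\gamma'_0|+\var{\gamma'}{\frac p{p-2}}
+\var{\gamma^\sharp}{\frac p{p-1}}<\infty .
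$$
The controlled pairs form a Banach space. For such a pair the rough integral
\begin{equation}\label{e.rough}
\int_0^t\gamma\,dX:=\lim\sum_{[u,v]}
\big(\gamma_u\cdot S_{u,v}+\tr(\gamma'_u\Sb_{u,v})\big)
\end{equation}
exists as the mesh of the partition of $[0,t]$ tends to zero, and
\begin{equation}\label{e.cont}
\sup_{t\le T}\Big|\int_0^t\gamma\,dX\Big|\le C\,\|\gamma\|_X .
\end{equation}
Here $C$ depends only on $d$, $p$, $r\in(2,p)$ and an upper bound for $\|X\|_r$.
This is \cite[Proposition 2.4]{ALP}, applied with the three exponents $r$,
$(1-1/p-1/r)^{-1}$ and $p/(p-1)$.

A pair is \emph{elementary} if $[0,T]$ splits into finitely many intervals on
each of which $\gamma=h+\Gamma S$ and $\gamma'=\Gamma$, with constant $h$ and
$\Gamma$. The sums in \eqref{e.rough} then telescope, and an interval $[a,b)$
contributes
\begin{equation}\label{e.elem}
h\cdot S_{a\wedge t,b\wedge t}+\tr(\Gamma I_{a\wedge t,b\wedge t}) .
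\end{equation}
Let $\cE(X)$ be the closure of the elementary pairs in the norm $\|\cdot\|_X$.
Multiplication by $\chi_{[a,b)}$ is bounded in this norm, so it preserves
$\cE(X)$. By \eqref{e.cont} and \eqref{e.elem}, the integral of
$\gamma\in\cE(X)$ is c\`adl\`ag with jumps $\gamma_{t-}\cdot\Delta S_t$, and the
integral of $\gamma\chi_{[a,b)}$ is its increment between $a\wedge t$ and
$b\wedge t$.

A \emph{strategy} is a pair of adapted processes on $\Omega$ that is controlled
by $X$ along every $X\in\Omega$. It is \emph{regular} if
$\gamma(X)\in\cE(X)$ for every $X$. The number of shares held at time $t$ is
$\gamma_{t-}$.

Under a local martingale law, the rough integral of a strategy is the It\^o
integral $\int\gamma_-\,dS$. Indeed, for a deterministic partition the sum in
\eqref{e.rough} is the It\^o integral of the process equal to
$\gamma_u+\gamma'_uS_{u,s-}$ at $s\in(u,v]$. These processes converge pointwise
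to $\gamma_{s-}$ under a locally bounded majorant, and the dominated convergence
theorem for stochastic integrals applies.

\begin{dfn}
A strategy is \emph{admissible} if $\int\gamma_-\,dS$ is a super-martingale
under every $\Q\in\M_\mu$. For $G:\Xi\to\R$, the \emph{super-hedging cost}
$V(G)$ is the infimum of $\sum_i\int g_i\,d\mu_i$ over the options and
admissible strategies that satisfy \eqref{e.super}.

Let $\bar V(G)$ be the same infimum over a smaller class: the $g_i$ are bounded
and Lipschitz, $\gamma$ is regular, and $\int_0^t\gamma\,dX$ is bounded below by
a constant on $[0,T]\times\Omega$.
\end{dfn}

A local martingale that is bounded below is a super-martingale. Hence
$V\le\bar V$.

\subsection{Martingale optimal transport on the space $\Omega$}

Let $\Lambda$ be the set of continuous nondecreasing maps of $[0,T]$ to itself
that fix $0,T_1,\ldots,T_N$. If $X\in\Omega$ and $\lambda\in\Lambda$, then
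$X\circ\lambda\in\Omega$ and $\|X\circ\lambda\|_p=\|X\|_p$.

\begin{asm}\label{a.main}
The set $\Xi\subset\Omega$ is Borel and $G:\Xi\to\R$ is bounded and Borel.
Condition (i) holds, and so does at least one of (ii-a) and (ii-b).
\begin{itemize}
\item[(i)] Suppose that $X^n\in\Xi$ converge in $J_1$ to $X\in\Omega$, that
$\sup_n\|X^n\|_p<\infty$, and that $X$ is continuous at $T_1,\ldots,T_N$. Then
$X\in\Xi$ and $\limsup_nG(X^n)\le G(X)$.
\item[(ii-a)] We have $X\circ\lambda\in\Xi$ for all $X\in\Xi$ and
$\lambda\in\Lambda$. For every $L$, the quantity
$$
m(L,\eta):=\sup\big\{(G(X)-G(X\circ\lambda))^+ :\
\|X\|_p\le L,\ \|\lambda-\mathrm{id}\|\le\eta\big\}\vee0
$$
tends to zero with $\eta$. Here $X\in\Xi$ and $\lambda\in\Lambda$.
\item[(ii-b)] For every $L$, the functions $t\mapsto\tr[X]_t$ with $X\in\Xi$
and $\|X\|_p\le L$ are equicontinuous.
\end{itemize}
\end{asm}

\begin{exm}
{\bf 1.} Let $\Xi$ be $\Omega$, or the set of continuous paths, or the set of
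paths with $|\Delta S|\le c$. Consider the prices $S_{T_i}$, the realised
covariances $[X]_{T_i}$, the matrix $\Sb_{0,T}$, the extrema of each price, and
the terminal value of an autonomous differential equation driven by $X$ with
$C^3_b$ coefficients. They are unchanged by $\Lambda$ and continuous along the
sequences in (i). For the last one, use interpolation and the stability
estimates of \cite{FZ}. So every bounded upper semicontinuous function of
finitely many of them satisfies (i) and (ii-a). If the function is uniformly
continuous, one may include $\int_0^TS_t\,dt$. A change of time of size $\eta$
moves this integral by at most $C\eta^{1/p}\|X\|_p$.

{\bf 2.} For $d=1$, the uncertain volatility set
$$
\Xi=\Big\{X:\ \underline\sigma^2\int_s^tS_u^2\,du\le[X]_{s,t}
\le\overline\sigma^2\int_s^tS_u^2\,du,\quad\forall\ s\le t\Big\}
$$
is closed and satisfies (ii-b). Every bounded upper semicontinuous claim is then
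allowed.
\end{exm}

\begin{thm}\label{t.main}
Under Assumption \ref{a.main},
$$
V(G)=\bar V(G)=\sup_{\Q\in\M_\mu(\Xi)}\E_\Q[G(X)] .
$$
\end{thm}

\begin{proof}
Take expectations in \eqref{e.super} under $\Q\in\M_\mu(\Xi)$. The gain has
nonpositive mean, so $\E_\Q[G]\le V(G)\le\bar V(G)$. The remaining inequality,
\begin{equation}\label{e.ineq}
\bar V(G)\le\sup_{\Q\in\M_\mu(\Xi)}\E_\Q[G(X)],
\end{equation}
is proved in Section \ref{s.proof}.
\end{proof}

The case $G=0$ is a fundamental theorem of asset pricing.

\begin{cor}
Suppose that Assumption \ref{a.main} holds with $G=0$. Then $\M_\mu(\Xi)$ is
empty if and only if some admissible portfolio of zero cost pays at least $1$
on every path of $\Xi$.
\end{cor}

The proof of \eqref{e.ineq} rests on the following deterministic inequality.
Note that $\|S\|\ge1$ on $\D$.

\begin{thm}\label{t.lep}
There are constants $c,C_0>0$, depending only on $d$ and $p$, and a regular
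strategy $\gamma^\circ$ with the following properties. For every $X\in\Omega$
and $t\le T$ we have $\int_0^t\gamma^\circ dX\ge-C_0$, and
$$
\Phi(X):=\frac1{\|S\|}\exp\Big(c\,\frac{\|X\|_p}{\|S\|}\Big)
\ \le\ C_0+\int_0^T\gamma^\circ\,dX .
$$
\end{thm}

The next result shows that condition (i) alone is not enough.

\begin{thm}\label{t.gap}
Let $d=N=1$, $\Xi=\Omega$, $\mu_1\ne\delta_1$ and $\eps>0$. There is a
$J_1$-continuous function $G:\D\to[0,1]$ with
$$
\sup_{\Q\in\M_\mu}\E_\Q[G(S)]\le\eps\qquad\text{and}\qquad V(G)=1 .
$$
The super-hedging cost is also $1$ for the left continuous strategies of finite
variation used in \cite{DS}.
\end{thm}

\section{Proof of Theorem \ref{t.lep}}\label{s.lep}

In this section $\kappa:=2^{-9}$. The constants $C_1$, $C_2$ and $c_1$ depend
only on $d$ and $p$.

\subsection{Stopping times and truncated variation}

Let $\sigma$ be a stopping time and $\delta>0$. The \emph{$\delta$-times after
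$\sigma$} are $\tau_0=\sigma$ and
$$
\tau_{j+1}:=\inf\{t\in(\tau_j,T]:\ \sz(\tau_j,t)>\delta\}.
$$
Let $\nu^\delta_t$ be the number of $j\ge1$ with $\tau_j\le t$. If $\tau_{j+1}$
is finite, right continuity gives $\sz(\tau_j,\tau_{j+1})\ge\delta$. Hence
\begin{equation}\label{e.count}
\delta^r\nu^\delta_T\le\|X\|_r^r,\qquad r>2 .
\end{equation}
Chen's relation \eqref{e.chen} gives
\begin{equation}\label{e.inside}
\sz(s,t)\le2\delta,\qquad\tau_j\le s\le t<\tau_{j+1}.
\end{equation}
For $R>0$ define the truncated variation
$$
W^R_{s,t}:=\sup\sum_{[u,v]}\Big(\frac{\sz(u,v)}R\wedge1\Big)^p ,
$$
where the supremum is over the partitions of $[s,t]$. It is finite, adapted and
superadditive.

\begin{lem}\label{l.trunc}
If $\|S\|\le R$, then $\|X\|_p\le4R\,(1+W^R_{0,T})$.
\end{lem}

\begin{proof}
Write $W=W^R_{0,T}$ and consider the $R$-times after $0$. Then $\nu^R_T\le W$.
For $\tau_j<t\le\tau_{j+1}\wedge T$, condition \eqref{e.jump} gives
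$$
|I_{\tau_j,t}|=\big|\Sb_{\tau_j,t-}+S_{\tau_j,t-}\otimes\Delta S_t
+S_{\tau_j}\otimes S_{\tau_j,t}\big|\le5R^2 .
$$
Thus $\|I\|\le5R^2(1+W)$ and $\sz\le4R(1+W)^{1/2}$. It follows that
$$
\sz\le4R(1+W)^{1/2}\big((\sz/R)\wedge1\big).
$$
Therefore $\|X\|_p\le4R(1+W)^{1/2}W^{1/p}\le4R(1+W)$.
\end{proof}

\subsection{Trading at all scales}

The next lemma is the central estimate of the paper.

\begin{lem}\label{l.scales}
For every stopping time $\sigma$ and $R>0$ there is a regular strategy
$\gamma^{\sigma,R}$, vanishing before $\sigma$, such that for
$\sigma\le t\le T$,
$$
W^R_{\sigma,t}\le C_1\Big(1+\frac{|S_{\sigma,t}|^2}{R^2}\Big)
+\int_0^t\gamma^{\sigma,R}dX,
\qquad
|\gamma^{\sigma,R}_t|\le C_1\frac{R+|S_{\sigma,t}|}{R^2}.
$$
\end{lem}

\begin{proof}
\emph{Step 1.} We first work at one scale $\delta>0$. Call the $\delta$-times
after $\sigma$ \emph{coarse}. Call a time \emph{fine} if it is a $\delta$-time
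or a $\kappa\delta$-time after $\sigma$. For $t\ge\sigma$, let $a(t)$ and $u(t)$
be the last coarse and the last fine time in $[\sigma,t]$. Set
$$
\Gamma_t:=2\delta^{-2}\,\Sb_{a(t),u(t)}^\top,\qquad
\gamma^\delta_t:=-2S_{\sigma,a(t)}-16S_{\sigma,u(t)}+\Gamma_tS_{a(t),t},
$$
and let both vanish before $\sigma$. The pair $(\gamma^\delta,\Gamma)$ is adapted
and elementary. We have
\begin{equation}\label{e.size}
|\Gamma_t|\le2,\qquad|\gamma^\delta_t+18S_{\sigma,t}|\le5\delta,
\qquad t\ge\sigma .
\end{equation}

Let $[a,b]$ run through the partition of $[\sigma,t]$ by the coarse times, and
$[u,v]$ through the partition by the fine times. By \eqref{e.elem}, the last
term of $\gamma^\delta$ earns
$2\delta^{-2}\,\Sb_{a(u),u}\cdot(\Sb_{a(u),v}-\Sb_{a(u),u})$ on $[u,v]$. We apply
the identity $2x\cdot(y-x)=|y|^2-|x|^2-|y-x|^2$ to all three terms. The result
is
\begin{align*}
\int_0^t\gamma^\delta dX={}&-9|S_{\sigma,t}|^2
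+\sum_{[a,b]}\big(|S_{a,b}|^2+\delta^{-2}|\Sb_{a,b}|^2\big)\\
&+\sum_{[u,v]}\big(8|S_{u,v}|^2
-\delta^{-2}|\Sb_{a(u),v}-\Sb_{a(u),u}|^2\big).
\end{align*}
The first sum is at least $\delta^2\nu^\delta_t$. For the second, \eqref{e.jump}
and \eqref{e.chen} give
$$
\Sb_{a(u),v}-\Sb_{a(u),u}
=\Sb_{u,v-}+S_{u,v-}\otimes\Delta S_v+S_{a(u),u}\otimes S_{u,v}.
$$
By \eqref{e.inside} at scale $\kappa\delta$ we have $\sz(u,v-)\le2\kappa\delta$,
and so $|\Delta S_v|\le|S_{u,v}|+2\kappa\delta$. Also $|S_{a(u),u}|\le\delta$.
The last display therefore has norm at most
$8\kappa^2\delta^2+2\delta|S_{u,v}|$. Each term of the second sum is then at
least $-128\kappa^4\delta^2$. We conclude that
\begin{equation}\label{e.onescale}
\int_0^t\gamma^\delta dX\ge\delta^2\nu^\delta_t-9|S_{\sigma,t}|^2
-128\kappa^4\delta^2\big(1+\nu^\delta_t+\nu^{\kappa\delta}_t\big).
\end{equation}

\emph{Step 2.} We estimate $\|\gamma^\delta\|_X$. Let
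$n=\nu^\delta_T+\nu^{\kappa\delta}_T$. Both $\Gamma_{s,t}$ and the remainder
$(\gamma^\delta)^\sharp_{s,t}$ vanish unless $(s,t]$ contains a fine time other
than $\sigma$. This happens for at most $n$ intervals of a partition. On these
intervals \eqref{e.size} gives
$$
|\Gamma_{s,t}|\le4,\qquad
|(\gamma^\delta)^\sharp_{s,t}|\le20|S_{s\vee\sigma,t}|+10\delta .
$$
By H\"older's inequality,
$$
\|\gamma^\delta\|_X\le n^{1-2/p}\big(4+20\|X\|_p+10\,\delta n^{1/p}\big).
$$
Choose $r\in(2,p)$ with $\|X\|_r<\infty$, and use \eqref{e.count} with the
exponents $p$ and $r$. We obtain a constant $C(X)$ such that
\begin{equation}\label{e.summable}
\delta^{p-2}\|\gamma^\delta\|_X\le C(X)\,\delta^{(p-2)(1-r/p)} .
\end{equation}

\emph{Step 3.} Let $\delta_k=R\kappa^k$ and define
\begin{equation}\label{e.series}
\gamma^{\sigma,R}:=2\Big(\frac2\kappa\Big)^p\,\tilde\gamma,\qquad
\tilde\gamma:=R^{-p}\sum_{k\ge0}\delta_k^{p-2}\gamma^{\delta_k}.
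\end{equation}
By \eqref{e.summable} the series converges in $\cE(X)$ for every $X$. So it
defines a regular strategy, and by \eqref{e.cont} it may be integrated term by
term. The bound on $|\gamma^{\sigma,R}_t|$ follows from \eqref{e.size}.

Put $\Psi_t:=\sum_{k\ge0}\kappa^{kp}\nu_t^{\delta_k}$. This is finite by
\eqref{e.count}, because $r<p$. Multiply \eqref{e.onescale} at
$\delta=\delta_k$ by $R^{-p}\delta_k^{p-2}$ and sum. The error terms add up to
at most
$$
1+128\kappa^4(1+\kappa^{-p})\Psi_t\le1+256\kappa\Psi_t=1+\tfrac12\Psi_t .
$$
Hence
$$
\int_0^t\tilde\gamma\,dX\ge\tfrac12\Psi_t-1
-\frac9{1-\kappa^{p-2}}\,\frac{|S_{\sigma,t}|^2}{R^2}.
$$

It remains to compare $\Psi_t$ with $W^R_{\sigma,t}$. By \eqref{e.inside}, a
partition of $[\sigma,t]$ has at most $\nu_t^{\delta_k}$ intervals with
$\sz>2\delta_k$. Group its intervals according to the integer $k\ge1$ for which
$2\kappa^k<(\sz/R)\wedge1\le2\kappa^{k-1}$. This gives
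$W^R_{\sigma,t}\le(2/\kappa)^p\Psi_t$, and the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{t.lep} completed}

\emph{Step 1.} Fix $R$ and let $\rho:=\inf\{t:|S_t|>R\}$. For a stopping time
$\sigma$ consider the strategy
$$
\big(\gamma^{\sigma,R}+3C_1R^{-1}\one\big)\chi_{[\sigma,\rho)} .
$$
Each component of its position lies in $[0,6C_1/R]$. For $\sigma\le t<\rho$ its
gain is at least $W^R_{\sigma,t}-5C_1-3C_1\sqrt d$. Prices and positions are
nonnegative, so the jump at $\rho$ loses at most $6C_1\sqrt d$. Let
$C_2:=14C_1\sqrt d$, and let $\beta^\sigma$ be this strategy divided by $2C_2$.
Then
\begin{equation}\label{e.block}
\int_0^t\beta^\sigma dX\ge-\frac12+\frac{W^R_{\sigma,t}}{2C_2}\,
\chi_{\{t<\rho\}},\qquad t\ge\sigma .
\end{equation}

\emph{Step 2.} We now double the stake after each success. Let $\sigma_0=0$.
If $\sigma_k<\rho$, let
$$
\sigma_{k+1}:=\inf\{t\in(\sigma_k,T]:\ W^R_{\sigma_k,t}>3C_2\},
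$$
and otherwise let $\sigma_{k+1}=\infty$. Suppose that $\sigma_{k+1}<\rho$. By
\eqref{e.block} and right continuity, $\beta^{\sigma_k}$ has gained at least $1$
at time $\sigma_{k+1}$. In particular $\sigma_{k+1}>\sigma_k$. It follows that
$W^R_{\sigma_k,\sigma_{k+2}}>3C_2$ whenever $\sigma_{k+2}<\rho$. By
superadditivity, only finitely many $\sigma_k$ are finite. Thus
$$
\alpha^R:=\sum_{k\ge0}2^k\beta^{\sigma_k}\chi_{[\sigma_k,\sigma_{k+1})}
$$
is a regular strategy.

Its wealth $1+\int\alpha^RdX$ is at least $2^k$ at a time $\sigma_k<\rho$, and
at least $2^{k-1}$ from then until $\sigma_{k+1}\wedge T$. So the wealth is
always positive.

Suppose that $\|S\|\le R$, and let $k$ be the last index with $\sigma_k\le T$.
In any partition, at most $k$ intervals $(s,t]$ contain one of
$\sigma_1,\ldots,\sigma_k$. The intervals that lie inside a given
$[\sigma_j,\sigma_{j+1})$ contribute at most $3C_2$ to $W^R_{0,T}$. Hence
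$1+W^R_{0,T}\le(k+1)(3C_2+1)$. Lemma \ref{l.trunc} now yields $c_1>0$ such that
\begin{equation}\label{e.exp}
1+\int_0^T\alpha^RdX\ge2^{k-1}\ge\tfrac14\exp\big(c_1\|X\|_p/R\big)
\qquad\text{if }\|S\|\le R .
\end{equation}

\emph{Step 3.} Let $R_l=\kappa^{-l}$ and set
$$
\gamma^\circ:=\frac4\kappa\sum_{l\ge0}R_l^{-1}\alpha^{R_l},\qquad
C_0:=\frac4\kappa\sum_{l\ge0}R_l^{-1}.
$$
Fix $X$. For large $l$ we have $\rho=\sigma_1=\infty$. Moreover
$\gamma^\delta=0$ when $\kappa\delta>\|X\|_p$. So by \eqref{e.series}, for large
$l$ the pair $\alpha^{R_l}(X)$ has the form $R_l^{-p}\gamma^*+CR_l^{-1}\one$,
where $\gamma^*\in\cE(X)$ and $C$ do not depend on $l$. The series therefore
converges in $\cE(X)$, and $\gamma^\circ$ is regular.

The wealth $C_0+\int\gamma^\circ dX$ is a sum of positive terms. Keep only the
term with $\|S\|\le R_l<\|S\|/\kappa$ and apply \eqref{e.exp}. This proves the
theorem with $c=c_1\kappa$. \qed

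\section{Proof of \eqref{e.ineq}}\label{s.proof}

We may assume that $G\le0$ and that $\bar V(G)>-\infty$. Fix $\eps>0$ and put
$$
F:=G-\eps\Phi,\qquad v:=\bar V(F),\qquad b:=1-v .
$$
Adding $\eps\gamma^\circ$ to a hedge of $F$ shows that
\begin{equation}\label{e.v}
\bar V(G)\le v+\eps C_0 .
\end{equation}
In particular $-\infty<v\le0$.

We also fix a finite grid $\T\subset[0,T]$ that contains $0,T_1,\ldots,T_N$. Let
$\eta$ be its largest gap and $h$ its smallest gap. Note that $v$ and $b$ do not
depend on the grid.

\subsection{Discretization and min-max}

Fix $n\ge1$. For $X\in\Omega$ write $Z_t=(t,S_t,I_t)$. Let $\tau_0=0$ and
$$
\tau_{j+1}:=\min\{t\in\T:t>\tau_j\}\wedge
\inf\{t>\tau_j:|Z_t-Z_{\tau_j}|>n^{-2}\}.
$$
Since $Z$ is c\`adl\`ag, there is a finite $J=J(X)$ with $\tau_J=T$. Let $z_j$ be
obtained by rounding the coordinates of $Z_{\tau_j}$ down to a dyadic lattice.
The lattice depends only on $j$ and $n$, and is so fine that
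$$
|z_j-Z_{\tau_j}|\le2^{-j}n^{-2}.
$$
Then $z_0=Z_0$. We write $s_j\in\R^d_+$ and $i_j$ for the parts of $z_j$ that
correspond to $S$ and $I$. Let $\ell_j$ be the last point of $\T$ in
$[0,\tau_j]$. The \emph{code} $c_j:=(z_0,\ell_0,\ldots,z_j,\ell_j)$ is known at
time $\tau_j$ and takes countably many values.

Let $\beta$ assign to each code a vector of $\R^{d+d^2}$ with norm at most $n$.
By \eqref{e.elem}, there is an adapted elementary strategy whose gain at
$\tau_k$ is
$$
\Pi_k(\beta,X):=\sum_{j<k}\beta(c_j)\cdot(X_{\tau_{j+1}}-X_{\tau_j}).
$$
On $[\tau_k,\tau_{k+1})$ its gain stays within $1/n$ of $\Pi_k$. Let $\mathcal B$
be the set of $1$-Lipschitz functions on $\R^d_+$ that are bounded by $1$, and
let $g=(g_1,\ldots,g_N)$ range over $(n\mathcal B)^N$. The set of all pairs
$(\beta,g)$ is convex. It is compact and metrizable under pointwise convergence.

An \emph{outcome} is either a path $X\in\Xi$, or a stopped path $(X,k)$ with
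$X\in\Omega$ and $0\le k\le J(X)$. The outcomes of the second kind enforce
admissibility. Define the loss by
\begin{align*}
\cL(\beta,g;X)&:=F(X)-\sum_{i=1}^N\Big(g_i(S_{T_i})-\int g_i\,d\mu_i\Big)
-\Pi_J(\beta,X),\\
\cL(\beta,g;X,k)&:=-n-\Pi_k(\beta,X).
\end{align*}
Suppose that the supremum $x$ of $\cL(\beta,g;\cdot)$ over all outcomes is
finite. Then the gain of $\beta$ is bounded below on $[0,T]\times\Omega$, and $F$
is super-replicated at cost $x$. So this supremum is always at least $v$.

For a finitely supported probability $\P$ on the outcomes, $\E_\P[\cL]$ is
affine in $\P$, and affine and continuous in $(\beta,g)$. The min-max theorem
\cite[Theorem 2]{Fan} therefore gives a finitely supported $\P_n$ with
$$
\min_{\beta,g}\E_n[\cL(\beta,g;\cdot)]\ge v-1/n .
$$
Let $A$ be the event that the outcome is of the first kind. Put $K=J$ on $A$,
and $K=k$ for an outcome $(X,k)$. The minimum equals
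\begin{multline*}
\E_n[F;A]-n\,\P_n(A^c)
-n\sum_{i}\sup_{f\in\mathcal B}\E_n\Big[f(S_{T_i})-\int f\,d\mu_i;\,A\Big]\\
-n\sum_{j}\sum_{c}\big|\E_n[X_{\tau_{j+1}}-X_{\tau_j};\ j<K,\ c_j=c]\big| .
\end{multline*}
All four terms are nonpositive, so each is at least $v-1/n\ge-b$.

\begin{lem}\label{l.approx}
The measures $\P_n$ have the following properties.
\begin{itemize}
\item[(a)] $\P_n(A)\to1$ and $\E_n[G;A]\ge v-1/n$. The law of $S_{T_i}$
converges weakly to $\mu_i$.
\item[(b)] In the filtration $\cG_j:=\sigma(c_{j\wedge K})$ we have
$(s_{j\wedge K},i_{j\wedge K})=M_j+U_j$. Here $M$ is a martingale, $U_0=0$, and
$\E_n\sum_j|U_{j+1}-U_j|\to0$.
\item[(c)] The variables $s_{\vartheta\wedge K}$, over all $n$ and all
$\cG$-stopping times $\vartheta$, are uniformly integrable.
\item[(d)] For $y>1$ and $L(y):=2c^{-1}y\log y$, with $c$ from Theorem
\ref{t.lep},
$$
\limsup_{n\to\infty}\P_n\big(\|X\|_p>L(y)\big)\le\frac d{y-1}+\frac b{\eps y}.
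$$
\end{itemize}
\end{lem}

\begin{proof}
The first three terms of the minimum give (a), and also
$\E_n[\Phi;A]\le b/\eps$.

For (b), take the Doob decomposition. The atoms of $\cG_j$ inside $\{K\ge j\}$
are the sets $\{K\ge j,\ c_j=c\}$, and the next increment vanishes unless
$j<K$. The fourth term and the rounding errors therefore bound the expected
variation of $U$ by $b/n+3/n^2$.

By (a), $s_K$ converges in law to $\mu_N$. By (b), its mean converges to $\one$,
which is the mean of $\mu_N$. Since $s_K\ge0$, these variables are uniformly
integrable. Optional sampling and (b) then give (c).

Finally, $\E_n|s_K|\le\E_n[\one\cdot s_K]=d+o(1)$. On $A$ we have
$\|S\|\le\max_j|s_j|+2n^{-2}$. Doob's maximal inequality and (b) yield
$\limsup_n\P_n(\|S\|>y)\le d/(y-1)$. Markov's inequality yields
$\P_n(A,\ \Phi>y)\le b/(\eps y)$. If $\|S\|\le y$ and $\Phi\le y$, then
$\|X\|_p\le L(y)$. This proves (d).
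\end{proof}

\subsection{A new clock}

The laws of $X$ under $\P_n$ need not be tight. We therefore display the values
$z_j$ at new times, and wait longer after a larger move. For $0\le j\le K$ let
$w_j$ be the $p$-th power of the $p$-variation of the sequence
$z_0,\ldots,z_j$. Set $u_0=0$ and
$$
a_j:=1-2^{-j}+w_j,\qquad
u_{j+1}:=\ell_j+\frac h3\Big(1+\frac{a_j}{1+a_j}\Big).
$$
The times $u_j$ are strictly increasing, $u_K<T$, and $u_{j+1}$ is a function of
$c_j$. Define
$$
\zeta^n:=\sum_{j<K}z_j\,\chi_{[u_j,u_{j+1})}+z_K\,\chi_{[u_K,T]} .
$$
This path has no jump at distance less than $h/3$ from $\T$.

The index $j(u):=\min\{j\ge0:\ j>K\text{ or }u_{j+1}>u\}$ is a $\cG$-stopping
time, and $\zeta^n_u=z_{j(u)\wedge K}$. So $\zeta^n$ is adapted to
$\cG_{j(u)}$, and parts (b) and (c) of Lemma \ref{l.approx} carry over to this
filtration.

\begin{lem}\label{l.clock}
On $A$ there is $\lambda\in\Lambda$ with
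\begin{equation}\label{e.close}
\|\lambda-\mathrm{id}\|\le\eta,\qquad
\|(\lambda,X\circ\lambda)-\zeta^n\|\le2n^{-2}.
\end{equation}
The laws of $\zeta^n$ under $\P_n$ are tight in $J_1$.
\end{lem}

\begin{proof}
For $j<J$, both $u_{j+1}$ and $\tau_{j+1}$ lie in the cell of $\T$ that begins
at $\ell_j$. Let $\lambda$ interpolate linearly between the points
$(u_j,\tau_j)$, $j\le J$, and $(t,t)$, $t\in\T$. It is nondecreasing and maps
each cell onto itself. It maps $[u_j,u_{j+1})$ into $[\tau_j,\tau_{j+1})$ for
$j<J$, and $[u_J,T]$ to $T$. This gives \eqref{e.close}.

For $i<j\le K$ we have
$$
|z_j-z_i|^p\le a_j-a_i\le\frac3h(1+a_K)^2\,(u_{j+1}-u_{i+1}).
$$
Let $u\le u'\le u''$, and suppose that $\zeta^n$ displays $z_i,z_j,z_k$ at these
times with $i<j<k$. Then $u<u_{i+1}$ and $u''\ge u_{j+1}$. Hence, for all
$u\le u'\le u''$,
$$
\min\big(|\zeta^n_{u'}-\zeta^n_u|,\,|\zeta^n_{u''}-\zeta^n_{u'}|\big)^p
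\le\frac3h(1+a_K)^2(u''-u).
$$
Since $I_{s,t}=\Sb_{s,t}+S_s\otimes S_{s,t}$, both $a_K$ and $\|\zeta^n\|$ are
bounded in terms of $\|X\|_p$, uniformly in $n$. The paths $\zeta^n$ are
constant on fixed neighbourhoods of $0$ and $T$. By the compactness criterion
\cite[Theorem 12.4]{Bi}, those that come from $\{\|X\|_p\le L\}$ lie in a
$J_1$-compact set. Lemma \ref{l.approx}(d) completes the proof.
\end{proof}

\subsection{Passage to the limit}

The following observation explains why only It\^o lifts appear in the dual
problem.

\begin{lem}\label{l.ident}
Let $X=(S,I)$ be a random enhanced path with $\|X\|_p<\infty$ almost surely.
Suppose that $S$ and $I$ are local martingales in a common filtration. Then $X$
is the It\^o lift of $S$.
\end{lem}

\begin{proof}
By \eqref{e.jump}, the local martingale $I-\int S_-\otimes dS$ is continuous.
Its increments are the differences between the second levels of $X$ and of the
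It\^o lift. By \eqref{e.ito} it has finite $p/2$-variation. Since $p/2<2$, its
quadratic variation vanishes, and so it is zero.
\end{proof}

Along a subsequence, $(\zeta^n,G\chi_A,\|X\|_p\chi_A,\chi_A)$ converges in law
to a limit $(\zeta,\xi,Y,1)$. By Skorokhod's representation we may assume that
the convergence is almost sure. Write $\zeta=(\theta,\hat X)$ and
$\hat X=(\hat S,\hat I)$. Lemma \ref{l.approx} gives
\begin{equation}\label{e.limit}
\E[\xi]\ge v,\qquad\P(Y>L(y))\le\frac d{y-1}+\frac b{\eps y}.
\end{equation}
By \eqref{e.close}, for almost every sample point and all large $n$ there are
$X^n\in\Xi$ and $\lambda_n\in\Lambda$ with $\|\lambda_n-\mathrm{id}\|\le\eta$
and
\begin{equation}\label{e.seq}
(\lambda_n,X^n\circ\lambda_n)\to(\theta,\hat X)\ \text{ in }J_1,\qquad
G(X^n)\to\xi,\qquad\|X^n\|_p\to Y .
\end{equation}
It follows that $\lambda_n\to\theta$ uniformly and that $\theta\in\Lambda$.
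Condition \eqref{e.jump} and bounds on $p$-variation survive changes of time
and uniform limits. So $\hat X$ is an enhanced path with $\|\hat X\|_p\le Y$. It
is constant near each point of $\T$. In particular $\hat S_{T_i}$ has law
$\mu_i$.

\begin{lem}\label{l.mart}
In the filtration generated by $\zeta$, the process $\hat S$ is a martingale and
$\hat X$ is its It\^o lift.
\end{lem}

\begin{proof}
Write $s^n$ and $i^n$ for the corresponding components of $\zeta^n$. Take times
$t_1\le\ldots\le t_k\le u<u'$ at which $\zeta$ is almost surely continuous, and
a bounded continuous function $f$. By Lemma \ref{l.approx}(b),
\begin{equation}\label{e.test}
\E\big[f(\zeta^n_{t_1},\ldots,\zeta^n_{t_k})\,(s^n_{u'}-s^n_u)\big]\to0 .
\end{equation}
Lemma \ref{l.approx}(c) allows us to pass to the limit. These times are dense
and include $T$, so $\hat S$ is a martingale.

For $\hat I$ we localise. Stop each path at the first time at which it, or its
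left limit, has norm at least $R$. For almost every $R$, the stopped paths
$\zeta^n$ converge almost surely in $J_1$ to the stopped path $\zeta$; see
\cite[VI.2.10--2.12]{JS}. By \eqref{e.jump},
$$
I_{\tau_{j+1}}=I_{\tau_{j+1}-}+S_{\tau_{j+1}-}\otimes\Delta S_{\tau_{j+1}},
$$
and $Z_{\tau_{j+1}-}$ is within $2n^{-2}$ of $z_j$. So
$|i_{j+1}|\le C_R(1+|s_{j+1}|)$ whenever $|z_j|\le R$. By Lemma
\ref{l.approx}(c), the values of the stopped processes $i^n$ are uniformly
integrable. Now \eqref{e.test} holds with the stopped $i^n$ in place of $s^n$,
and we can again pass to the limit. Thus $\hat I$ is a local martingale, and
Lemma \ref{l.ident} applies.
\end{proof}

\subsection{Proof of \eqref{e.ineq} completed}

\emph{Case (ii-a).} By Lemma \ref{l.mart} and \eqref{e.ito}, $\hat X\in\Omega$
almost surely. The paths $X^n\circ\lambda_n$ belong to $\Xi$. So condition (i)
and \eqref{e.seq} give $\hat X\in\Xi$ and
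$$
\xi\le\limsup_nG(X^n\circ\lambda_n)+m(Y+1,\eta)\le G(\hat X)+m(Y+1,\eta).
$$
The It\^o integral is a limit in probability of Riemann sums. Hence the law of
$\hat X$ is that of the It\^o lift under the law of $\hat S$, and the latter
belongs to $\M_\mu(\Xi)$. Since $m\le2\sup|G|$, we obtain from \eqref{e.limit}
$$
v\le\sup_{\Q\in\M_\mu(\Xi)}\E_\Q[G]+m(L(y)+1,\eta)
+2\sup|G|\,\Big(\frac d{y-1}+\frac b{\eps y}\Big).
$$
Let $\eta\to0$ and then $y\to\infty$. Finally use \eqref{e.v} and let
$\eps\to0$.
\vspace{5pt}

\emph{Case (ii-b).} Here we undo the change of clock. Along the sequence
\eqref{e.seq}, the functions $\tr[X^n]$ have a common modulus of continuity
$\omega$, which may depend on the sample point. In the limit,
$$
|\tr[\hat X]_{u,u'}|\le\omega(\theta_{u'}-\theta_u),\qquad u\le u'.
$$
By Lemma \ref{l.mart}, $[\hat X]$ is the quadratic variation of $\hat S$. So
$\hat S$ and $\hat I$ are continuous local martingales, and their quadratic
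variations are constant wherever $\theta$ is constant. By
\cite[Proposition IV.1.13]{RY}, $\hat X$ itself is constant on these intervals.

Let $\sigma_t:=\min\{u:\theta_u=t\}$ and $X_t=(S_t,I_t):=\hat X_{\sigma_t}$.
Then $\hat X=X\circ\theta$. As $\theta$ is a continuous surjection of compact
intervals, $X$ is continuous. Moreover $\|X\|_p\le Y$ and
$X_{T_i}=\hat X_{T_i}$. The $\sigma_t$ are stopping times, so $S$ is a martingale
by optional sampling. Stopping at the exit times of $X$ from balls shows in the
same way that $I$ is a local martingale. By Lemma \ref{l.ident}, $X$ is the
It\^o lift of $S$.

Since $\lambda_n$ is onto and $\hat X$ is continuous,
$$
\|X^n-X\|\le\|X^n\circ\lambda_n-\hat X\|+\|X\circ\theta-X\circ\lambda_n\|\to0 .
$$
Condition (i) gives $X\in\Xi$ and $\xi\le G(X)$. So the law $\Q$ of $S$ belongs
to $\M_\mu(\Xi)$ and $v\le\E_\Q[G]$. We conclude by \eqref{e.v}. \qed

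\section{A continuous claim without duality}\label{s.gap}

In this section we prove Theorem \ref{t.gap}. We write $\mu=\mu_1$. The claim is
built from the total overshoot of the level $1$,
$$
O(S):=\sum_{t\le T}|S_t-1|\,\chi_{\{(1-S_{t-})(S_t-1)>0\}} .
$$
This is the loss that jumps inflict on the stop-loss strategy studied in
\cite{CJ}.

\begin{proof}[Proof of Theorem \ref{t.gap}]
\emph{Step 1.} Let $a:=\frac14\min(1,\int|x-1|\,d\mu)>0$, and let $e_1,e_2$ be
independent fair signs. The law of $1+ae_1+ae_2$ is smaller than $\mu$ in convex
order. Indeed, its mean distance from a point $x$ is $|x-1|$ if $|x-1|\ge2a$,
and is at most $2a$ otherwise. In both cases this is at most
$\int|y-x|\,d\mu(y)$.

Put $\psi(z):=(|z|-a/2)^+$ and define
\begin{gather*}
k(S):=\sum_{s<t}\frac{\psi(\Delta S_s)\psi(\Delta S_t)}{t-s},\\
\varphi(x,y,k):=|y-1|\,\min\big\{1,\,(k(1-x)(y-1)-1)^+\big\},\\
G(S):=\min\Big\{1,\ \eps\sum_{t\le T}\varphi\big(S_{t-},S_t,k(S)\big)\Big\}.
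\end{gather*}
The function $\varphi$ is continuous, and it vanishes unless $k|y-x|^2>4$. So,
locally in $S$, both sums involve only jumps above a fixed positive size. Hence
$k$ and $G$ are $J_1$-continuous.

Clearly $G\le\eps O$. The Tanaka--Meyer formula for $(S-1)^+$, after
localisation, gives $\E_\Q[O]\le1$ for $\Q\in\M_\mu$. So $\E_\Q[G]\le\eps$.

\emph{Step 2.} Consider a super-replicating portfolio with option $g$. We use
only pure jump paths of finite variation, lifted by $I=\sum S_-\Delta S$. Let
$\pi_t$ be the number of shares held at time $t$. For our strategies, and for
those of \cite{DS}, three facts hold. The value $\pi_t$ depends only on the path
on $[0,t)$. The function $\pi$ has left limits. The gain on a step path is
$\sum_t\pi_t\Delta S_t$.

Suppose that a step path has $S_{t-}\in[3/4,5/4]$ and that its gain before $t<T$
is at most $1$. The path may jump at $t$ to $1/2$ or to $3/2$ and stay there.
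Since $G\ge0$, this forces
\begin{equation}\label{e.pos}
|\pi_t|\le C:=4\big(1+|g(1/2)|+|g(3/2)|\big).
\end{equation}

\emph{Step 3.} Choose $\eta\in(0,1/4)$ so small that
$e(\eta):=2\eta(\eps^{-1}+\eta+C)\le1$. Let $\delta_j=\eta2^{-j}$ for $j\ge1$,
and take $0<t_1<t_2<\ldots$ with limit $T/2$. We build a path in blocks. Block
$j$ uses an increasing sequence of jump times in $(t_j,t_{j+1})$. It begins with
a jump from $1$ to $1+\delta_j$. Let $\bar\pi_j$ be the holding at that jump. At
each later jump time $t$ of the block, apply the first rule that fits.
\begin{itemize}
\item If the total overshoot so far is at least $1/\eps$, jump to $1$ and
finish.
\item If $|\pi_t-\bar\pi_j|>\eta$, jump to $1$ and pass to block $j+1$.
\item Otherwise jump to $2-S_{t-}$. This adds $\delta_j$ to the overshoot.
\end{itemize}
Each block has finitely many jumps, and the total overshoot never exceeds
$\eps^{-1}+\eta$. The gain accumulated within block $j$ up to time $t$ is
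$$
\bar\pi_j(S_t-1)+\sum_s(\pi_s-\bar\pi_j)\Delta S_s .
$$
As long as \eqref{e.pos} holds, this is at most $2C\delta_j$ plus $2\eta$ times
the overshoot of the block. By induction over the jumps, the total gain never
exceeds $e(\eta)$, and \eqref{e.pos} remains valid.

Suppose that the construction never finishes. Extend the path by the value $1$
on $[T/2,T]$. The result is a c\`adl\`ag pure jump path of finite variation.
Along it, $\pi$ oscillates by more than $\eta$ in every block. So $\pi$ has no
left limit at $T/2$, which is a contradiction. We thus obtain a step path that
is back at $1$ before $T/2$, with overshoot at least $1/\eps$ and gain at most
$e(\eta)$.

\emph{Step 4.} Continue this path at random. Add the jumps $ae_1$ at $T/2$ and
$ae_2$ at $T/2+h$, where $h<T/4$. At time $7T/8$ add a martingale jump to the law
$\mu$, which exists by Strassen's theorem. Then $k(S)\ge a^2/(4h)$. For small
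$h$, every overshoot of Step 3 is counted in full, and so $G(S)=1$. The last
three jumps have zero expected gain. Taking expectations in \eqref{e.super}
gives $\int g\,d\mu\ge1-e(\eta)$. We let $\eta\to0$. The opposite bound holds
because $G\le1$.
\end{proof}

\begin{rem}
The claim $\min(1,\eps O)$ dominates $G$ and has the same gap. It is lower
semicontinuous and unchanged by $\Lambda$. So under (ii-a), upper
semicontinuity cannot be replaced by lower semicontinuity.
\end{rem}

\section{Extensions}\label{s.ext}

\subsection{Unbounded claims}

Theorem \ref{t.lep} gives a pathwise moment inequality for rough paths.

\begin{lem}\label{l.moment}
Let $1\le q<q'$. There are a constant $C$ and a regular strategy $\gamma$ with
$$
\|X\|_p^q\le C\big(1+|S_T|^{q'}\big)+\int_0^T\gamma\,dX,
\qquad\forall\ X\in\Omega .
$$
The strategy is admissible if $\mu_N$ has a moment of order $q'$.
\end{lem}

\begin{proof}
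Let $x=\|X\|_p/\|S\|$. If $cx\le2(q+1)\log\|S\|$, then
$\|X\|_p^q\le C\|S\|^{q'}$. Otherwise $\|S\|^{q+1}\le e^{cx/2}$, and then
$\|X\|_p^q\le C\Phi(X)$. By Theorem \ref{t.lep} it remains to hedge
$\|S\|^{q'}$.

This is a pathwise Doob inequality, as in \cite{H,ABPST}. Let $y$ be a
coordinate of $S$ and $\rho_l:=\inf\{t:y_t>2^l\}$ for $l\ge1$. Then
$$
2^{l-1}\chi_{\{\rho_l\le T\}}\le(y_T-2^{l-1})^+
-(y_T-y_{\rho_l})\chi_{\{\rho_l\le T\}} .
$$
Multiply by $2^{l(q'-1)}$ and sum over $l$. The left side is at least
$C^{-1}\|y\|^{q'}-1$, and the options pay at most $Cy_T^{q'}$. The strategy is
elementary and its gain is at least $-C\|S\|^{q'}$. Under the moment condition
this bound is integrable for every $\Q\in\M_\mu$, by Doob's inequality.
\end{proof}

\begin{thm}
Suppose that Assumption \ref{a.main} holds with the boundedness of $G$ replaced
by $|G(X)|\le C(1+\|X\|_p^q)$ for some $q\ge1$. If $\mu_N$ has a moment of some
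order $q'>q$, then \eqref{e.dual} holds.
\end{thm}

\begin{proof}
Take $q<q''<q'$ and put $H:=1+\|X\|_p^{q''}$. By Lemma \ref{l.moment}, $H$ is
super-replicated on $\Omega$ at a finite cost. This cost also bounds
$\E_\Q[H]$ for $\Q\in\M_\mu$. The claims $G_k:=(-k)\vee(G\wedge k)$ satisfy
Assumption \ref{a.main}, and $|G-G_k|\le\eps_kH$ with $\eps_k\to0$. Apply
Theorem \ref{t.main} to $G_k$ and let $k\to\infty$.
\end{proof}

\subsection{Markets without options}

In case (ii-b) the static positions can be left out.

\begin{thm}\label{t.nooptions}
Suppose that Assumption \ref{a.main} holds with {\rm(ii-b)}. Consider the
infimum of all $x$ such that $x+\int_0^T\gamma\,dX\ge G$ on $\Xi$, for a regular
strategy whose gain is bounded below on $[0,T]\times\Xi$. It equals the supremum
of $\E_\Q[G(X)]$ over the local martingale laws $\Q$ on $\D$ with
$\Q(X\in\Xi)=1$.
\end{thm}

\begin{proof}
Weak duality follows as before. For the other inequality, repeat Section
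\ref{s.proof} with this price in place of $\bar V$. Take $g=0$, and allow
stopped outcomes $(X,k)$ only for $X\in\Xi$. Apart from the statements on
marginals, only part (c) of Lemma \ref{l.approx} is lost.

Since $\Delta\tr[X]=|\Delta S|^2$, the paths in $\Xi$ are continuous. So the
jumps of $\zeta^n$ are at most $3n^{-2}$, and the stopped processes in Lemma
\ref{l.mart} are uniformly bounded. That proof now shows that $\hat S$ and
$\hat I$ are local martingales. The rest of case (ii-b) is unchanged, with $S$
localised in the same way as $I$.
\end{proof}

For example, let $\Xi$ be given by $[X]^{ij}_t=\int_0^ta_{ij}S^i_uS^j_u\,du$ for a
covariance matrix $(a_{ij})$. The only dual element is the Black--Scholes law.
So for every bounded continuous function of the rough path, the pathwise
super-hedging and sub-hedging costs both equal its Black--Scholes price. No
differentiability of the claim is needed.

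\subsection{Claims on the price alone}

When the lift plays no role, the same argument gives hedges with finitely many
trades on every c\`adl\`ag path.

\begin{thm}\label{t.plain}
Let $\Xi\subset\D$ be Borel and stable under $\Lambda$, and let $G:\Xi\to\R$ be
bounded and Borel. Assume the following.
\begin{itemize}
\item If $S^n\in\Xi$ converge in $J_1$ to a path $S$ that is continuous at
$T_1,\ldots,T_N$, then $S\in\Xi$ and $\limsup_nG(S^n)\le G(S)$.
\item For each $L$ we have $(G(S)-G(S\circ\lambda))^+\to0$ as $\eta\to0$. The
convergence is uniform over $\lambda\in\Lambda$ with
$\|\lambda-\mathrm{id}\|\le\eta$, and over $S\in\Xi$ within uniform distance
$\eta$ of a path of $p$-variation at most $L$.
\end{itemize}
Consider bounded Lipschitz options, and piecewise constant strategies on $\D$
whose gains are bounded below. The least cost of super-replicating $G$ on $\Xi$
with them is the supremum of $\E_\Q[G]$ over $\Q\in\M_\mu$ with $\Q(\Xi)=1$.
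\end{thm}

\begin{proof}
Repeat Section \ref{s.proof} with $\D$ in place of $\Omega$, with $Z=(t,S)$, and
with $F=G$. Replace $\|X\|_p$ by the $p$-variation $Y_n$ of the sequence
$s_0,\ldots,s_K$. Only part (d) of Lemma \ref{l.approx} needs a new proof.

Stop $M$ when its norm first exceeds $y$. This happens with probability at most
$(d+o(1))/y$, and the expected maximum of the stopped martingale is at most
$y+d+o(1)$. By L\'epingle's inequality \cite{Le}, its expected $p$-variation is
at most a constant times its expected maximum. Hence
$\limsup_n\P_n(Y_n>y^2)\le C/y$ for $y\ge2$, with $C$ independent of the grid.

On $A$, the path $S$ is within $2n^{-2}$ of a step path of $p$-variation $Y_n$.
We can therefore conclude as in case (ii-a).
\end{proof}

No uniform continuity in the price is assumed here. Digital barrier options
with closed exercise regions are covered, for any number of marginals and with
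first moments only.

\subsection{Discrete rebalancing}

The sums \eqref{e.rough} contain a second order term. We finally show that it
can be omitted when $I$ is obtained from $S$ by Riemann sums. Our gains are then
limits of the gains from rebalancing one fixed strategy.

\begin{prp}
Let $X=(S,I)\in\Omega$, and let $\pi^n$ be partitions of $[0,T]$ with mesh
tending to zero. Let $S^n$ be the step path obtained by sampling $S$ along
$\pi^n$, and let $X^n=(S^n,I^n)$ with $I^n=\sum S^n_-\otimes\Delta S^n$. Suppose
that $\max_{t\in\pi^n}|I^n_t-I_t|\to0$ and that $\sup_n\|X^n\|_r<\infty$ for
some $r\in(2,p)$. Then for every $\gamma\in\cE(X)$,
$$
\lim_{n\to\infty}\sum_{[s,t]\in\pi^n}\gamma_s\cdot S_{s,t}=\int_0^T\gamma\,dX .
$$
\end{prp}

\begin{proof}
The sum is the integral against $X^n$ of the pair $\gamma^n$ obtained by
sampling $\gamma$ along $\pi^n$. We have $\|\gamma^n\|_{X^n}\le\|\gamma\|_X$. By
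\eqref{e.cont}, the sums are linear functionals on $\cE(X)$ with uniformly
bounded norms. So it suffices to treat $\gamma=(h+\Gamma S)\chi_{[a,b)}$ with
$a<b\le T$. The sum is then $h\cdot S_{a_n,b_n}+\tr(\Gamma I^n_{a_n,b_n})$, where
$a_n$ and $b_n$ are the first points of $\pi^n$ not before $a$ and $b$. By right
continuity it converges to \eqref{e.elem}.
\end{proof}

The hypotheses follow from Property (RIE) of \cite{PP,ALP} with exponent $r$.
Under every semimartingale law this property holds almost surely along suitable
partitions; see \cite[Section 4]{ALP}.

\end{document}
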